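\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{The mean-field limit of leader-follower games for switching diffusions: a missing common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the large-population limit of an open-loop leader-follower game for $N$ linear diffusions that share a Markov chain. The costs are quadratic in the individual states and controls, and they contain nonnegative $C^{1,1}$ functions of the empirical mean, which are convex for the follower. The leader's value converges at rate $N^{-1/2}$. In general, the limit is \emph{not} the value of the mean-field game conditioned on the chain. It is the value of the game conditioned on the chain and on an \emph{additional Brownian motion} that appears nowhere in the model. The two values differ by at most a constant divided by the smallest switching rate. They coincide if the follower's cost is quadratic and the leader's cost is convex. Conversely, for every non-quadratic terminal cost of the follower in our class, there is a game with constant coefficients and a convex leader's cost in which they differ for \emph{every} Markov chain. Both rates are sharp when time-dependent coefficients are allowed.
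\end{abstract}

\section{Introduction}

A leader-follower game is played in two stages: the leader commits to a control, and the follower minimizes his own cost against it. For linear quadratic (LQ) stochastic systems, Yong \cite{Y02} expressed the open-loop equilibrium through a Riccati equation in twice the state dimension. Lv, Xiong, and Zhang \cite{LXZ} carried this construction over to mean-field switching diffusions. In their model the coefficients depend on a Markov chain $\alpha$, and the mean-field term is $E[x(t)|\mathcal F^\alpha_t]$.

The reason for conditioning on the chain is the law of large numbers of Nguyen, Yin, and Hoang \cite{NYH}; see \cite[Remark 2.1]{LXZ}. That result concerns the \emph{dynamics}. It does not say that the \emph{game} played on a large population is close to the conditional mean-field game, which is what one needs in order to use the latter. For a single controller, with Brownian common noise or none, the corresponding statement holds in great generality \cite{La17,DPT}. For Nash games, limits of equilibria may carry additional randomness \cite{La16}. The work closest to ours is Djete \cite{Dj}, where the problem of a principal with many competing agents is shown to converge to a limit problem that allows randomized contracts. It assumes a nondegenerate Brownian common noise and uncontrolled diffusion coefficients, and it proceeds by compactness. For quantitative approximation results, see \cite{BHWY,WZZ} on games with many followers and \cite{WC} on Nash games with regime switching.

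Another ingredient of this paper is randomization. It is well known in economics that a committed leader may gain from a public lottery; see Stiglitz \cite{St} and, for dynamic problems, Shen, K\"ubler, and Zhou \cite{SKZ}. Our question is which lotteries a mean-field model makes available. In a finite population, the leader can let all her controls depend on the noise of one particle, and so she can draw public lotteries at any time. In the game conditioned on $\alpha$, she can do so only when the chain jumps. We show that this difference survives in the limit, and we measure it.

We keep the linear dynamics of \cite{LXZ}, with both controls in the diffusion. We replace the quadratic mean-field terms in the costs by nonnegative functions with Lipschitz gradients, convex for the follower. Let $V_N$ be the leader's value with $N$ particles, $V^\alpha$ her value in the game conditioned on $\alpha$, and $V^*$ her value in the game conditioned on $\alpha$ and an independent Brownian motion. Let $\underline\lambda$ be the smallest rate at which the chain leaves a state. Theorems \ref{limit} and \ref{gap} give
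\begin{equation}\label{main}
|V_N-V^*|\le\frac{K}{\sqrt N},\qquad 0\le V^\alpha-V^*\le\frac{K}{1+\underline\lambda},
\end{equation}
with $K$ independent of $N$ and of the generator. Neither exponent can be improved in the class of time-dependent coefficients. If the particles are also driven by an additive Brownian common noise, then conditioning on the actual common noises gives the correct limit. A Markov chain and a Brownian motion therefore behave differently as common noises.

If the follower's cost is quadratic and the leader's cost is convex, then $V^\alpha=V^*$, so \eqref{main} justifies the model of \cite{LXZ}. Theorem \ref{rigid} shows that this is special to quadratic costs. For \emph{every} non-quadratic terminal cost of the follower in our class, there is a game with constant coefficients and a convex leader's cost such that $\lim V_N<V^\alpha$ for \emph{every} chain.

The paper proceeds as follows. An example below explains the phenomenon. Section \ref{formulation} formulates the games and compares filtrations. Section \ref{mean} derives a problem for the conditional mean. Section \ref{particles} identifies the limit of the particle games, and Section \ref{chain} compares it with the game conditioned on the chain. Section \ref{conclusion} lists what remains open.

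\emph{Motivation: a pension fund with a shortfall penalty}. Consider a variant of the pension problem in \cite{LXZ}. The individual contributes at rate $u_1$ until retirement at time $1$, and the company contributes at rate $u_2$ from time $1$ to time $2$:
\[
dx=[1_{[0,1)}u_1+1_{[1,2]}u_2]dt+C(\alpha)x\,dW,\qquad x(0)=0.
\]
Let $z$ be the conditional mean of $x(2)$. The individual cares only about a shortfall:
\begin{equation}\label{pension}
J_1=\frac12E\Big[\int_0^2u_1^2dt+((9-z)^+)^2\Big],\qquad
J_2=\frac12E\Big[\int_0^2u_2^2dt+(z-21)^2\Big].
\end{equation}
The best deterministic plan costs the company $108.9$. Suppose instead that it promises to contribute $6$ or $10$ according to a fair coin tossed publicly at time $1$. The individual then contributes $1$, the fund ends at $7$ or $11$, and the company's cost is $108$. Example \ref{final} shows that $V_N\to108$, whereas $V^\alpha>108$ for every chain.

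\section{Problem formulation and preliminaries}\label{formulation}

Let $\alpha$ be a Markov chain on a finite set $\mathcal M$, with a deterministic initial state and generator $(\lambda_{ij})$. Put $\underline\lambda=\min_i|\lambda_{ii}|$ and $\overline\lambda=\max_i|\lambda_{ii}|$. Let $W,W^0,W^1,\dots$ be one-dimensional Brownian motions, independent of each other and of $\alpha$. Fix $T>0$ and $x_0,\sigma\in R^n$. Filtrations are complete and right-continuous, adapted means progressively measurable, and $\mathbb F^\phi$ is the filtration generated by $\phi$.

A filtration $\mathbb G=(\mathcal G_t)$ is called \emph{common} if it is independent of $W$ and $(\alpha,\sigma W^0)$ is a Markov process with respect to it. For a process $\phi$ adapted to $\mathbb G\vee\mathbb F^W$, we write
\[
\widehat\phi(t)=E[\phi(t)|\mathcal G_t],\qquad \|\phi\|^2=E\int_0^T|\phi|^2dt.
\]
A pair $u=(u_1,u_2)$ of controls of the follower and the leader, with values in $R^{m_1}\times R^{m_2}$, is \emph{admissible} if it is adapted to $\mathbb G\vee\mathbb F^W$ and $\|u\|<\infty$. With $B=(B_1,B_2)$ and $D=(D_1,D_2)$, the state equation and the cost functionals are
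\begin{equation}\label{state}
dx=[Ax+\widehat A\widehat x+Bu]dt+[Cx+\widehat C\widehat x+Du]dW+\sigma dW^0,\qquad x(0)=x_0,
\end{equation}
\begin{equation}\label{cost}
\begin{aligned}
J_k(u)=E\Big[&\int_0^T\Big(\frac12\la Q_kx,x\ra+\frac12\la R_ku_k,u_k\ra+f_k(\widehat x)\Big)dt\\
&+\frac12\la G_kx(T),x(T)\ra+g_k(\widehat x(T))\Big],\qquad k=1,2.
\end{aligned}
\end{equation}
The matrices and $f_k$ depend measurably on $(t,\alpha(t))$, while $G_k$ and $g_k$ depend on $\alpha(T)$. These arguments are suppressed. We assume the following for some $L\ge1$.

\medskip
(A1) All coefficient matrices are bounded by $L$. The weights are symmetric, with $Q_k\ge0$, $G_k\ge0$, and $R_k\ge L^{-1}I$, $k=1,2$.

(A2) As functions of the state, $f_k$ and $g_k$ are nonnegative, are at most $L$ at the origin, and have $L$-Lipschitz gradients. Moreover, $f_1$ and $g_1$ are convex.
\medskip

Since $J_1$ is strongly convex in $u_1$, the follower has a unique optimal response $\Pi[u_2]$. The leader's value is $V(\mathbb G)=\inf_{u_2}J_2(\Pi[u_2],u_2)$. We set
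\[
V^*=V(\mathbb F^{\alpha,W^0}),\qquad\text{and, if }\sigma=0,\qquad V^\alpha=V(\mathbb F^\alpha).
\]

Now we define the particle game. Let $\mathbb F^N$ be generated by $(\alpha,\sigma W^0,W^1,\dots,W^N)$. For a family $\phi=(\phi^l)_{l\le N}$, put $\bar\phi=N^{-1}\sum_l\phi^l$ and $\|\phi\|^2=N^{-1}\sum_l\|\phi^l\|^2$. Player $k$ chooses a square-integrable $\mathbb F^N$-adapted family $(u_k^l)_{l\le N}$, and
\begin{equation}\label{particle}
dx^l=[Ax^l+\widehat A\bar x+Bu^l]dt+[Cx^l+\widehat C\bar x+Du^l]dW^l+\sigma dW^0,\qquad x^l(0)=x_0.
\end{equation}
The cost $J_k^N$ is the average over $l$ of \eqref{cost}, with $(x^l,\bar x,u_k^l)$ in place of $(x,\widehat x,u_k)$. The follower again has a unique optimal response, and $V_N$ denotes the leader's value.

\begin{remark}
The game of \cite{LXZ} is the case $\sigma=0$, $\mathbb G=\mathbb F^\alpha$, with time-independent coefficients and quadratic forms $f_k,g_k$. Its controls may depend on $W$, so the controls in the matching particle game must be allowed to depend on $l$. The term $\sigma dW^0$ is included only to compare the two kinds of common noise. When $\sigma=0$, the process $W^0$ plays no part in the particle game.
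\end{remark}

Unless stated otherwise, $K$ denotes a constant that depends only on $L,T,x_0,\sigma$, and the dimensions. For a process or a family, $\phi=O(\eta)$ means $\|\phi\|\le K\eta$. For solutions of forward equations, it also includes the same $L^2$ bound at each fixed time. We use the standard $L^2$ estimates for stochastic differential equations (SDEs) and backward SDEs (BSDEs) in general filtrations \cite{EPQ}. Their constants do not depend on the filtration, the generator, or $N$.

Write $\nabla J_1$ for the gradient with respect to $u_1$. By It\^o's formula,
\begin{equation}\label{gradient}
\nabla J_1(u)=R_1u_1+B_1^\top p+D_1^\top q,
\end{equation}
where, for a square-integrable martingale $M$ orthogonal to $W$,
\begin{equation}\label{adjoint}
\left\{\begin{aligned}
dp&=-[A^\top p+\widehat A^\top\widehat p+C^\top q+\widehat C^\top\widehat q+Q_1x+\nabla f_1(\widehat x)]dt+q\,dW+dM,\\
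p(T)&=G_1x(T)+\nabla g_1(\widehat x(T)).
\end{aligned}\right.
\end{equation}
The same formulas hold for the $l$th component of $\nabla J_1^N$, with $W^l$ in place of $W$ and empirical means in place of conditional means.

The next two lemmas will be used repeatedly. The first allows us to work with approximate responses.

\begin{lemma}\label{approx}
Let Assumptions (A1) and (A2) hold. In each of the games above, the leader's value lies in $[0,K]$. If $J_2(u)+\|\nabla J_1(u)\|\le K_1$, then, with $K$ depending also on $K_1$,
\[
\|u\|\le K,\qquad |J_2(\Pi[u_2],u_2)-J_2(u)|\le K\|\nabla J_1(u)\|.
\]
\end{lemma}

\begin{proof}
We have $\|u_k\|^2\le2LJ_k(u)\le K(1+\|u\|^2)$. Comparing $\Pi[u_2]$ with the zero control gives $\|\Pi[u_2]\|\le K(1+\|u_2\|)$. The choice $u_2=0$ then bounds the value. Strong convexity gives $\|u_1-\Pi[u_2]\|\le L\|\nabla J_1(u)\|$. The claims follow because the gradient of $J_2$ grows at most linearly.
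\end{proof}

The second lemma says that one Brownian motion can imitate several, and that a chain can imitate lotteries drawn at its jumps. Taking randomness from the fine structure of a noise is a known device; see \cite{BL,DPT}. Here we must also check that the follower's response is nearly unchanged.

Let $0=\tau_0<\tau_1<\cdots$ be the initial time and the jump times of $\alpha$. Let $\zeta_0,\zeta_1,\dots$ be i.i.d.\ elements of a Polish space, independent of $(\alpha,W)$. Denote by $\mathbb H=(\mathcal H_t)$ the filtration that reveals $\alpha$ and, at each time $\tau_k$, the mark $\zeta_k$.

\begin{lemma}\label{imitate}
Let Assumptions (A1) and (A2) hold. Then \textup{(a)} $V^*\le V(\mathbb F^N)$ for every $N$, and \textup{(b)} $V^\alpha\le V(\mathbb H)$ if $\sigma=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: freezing the common noise.} Put $\mathsf A=(\alpha,\sigma W^0)$. Let $\mathbb K$ be the Hilbert space of square-integrable $\mathbb F^W$-adapted pairs. For a deterministic path $\mathsf a$ in place of $\mathsf A$ and $u\in\mathbb K$, let $j_k(\mathsf a,u)$ be the cost \eqref{cost}, with $\widehat x=Ex$. An admissible pair is a $\mathbb K$-valued $\mathcal G_T$-measurable random variable. Writing $E_W[\,\cdot\,|\mathcal A]=E[\,\cdot\,|\mathcal A\vee\mathcal F^W_T]$, we have
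\begin{equation}\label{frozen}
J_k(u)=Ej_k(\mathsf A,u),\qquad \nabla J_1(u)(t)=E_W[\nabla j_1(\mathsf A,u)(t)|\mathcal G_t].
\end{equation}

Let $h$ run through $T/2,T/4,\dots$, and put $\mathsf A^h(t)=\mathsf A(h\lfloor t/h\rfloor)$. By the stability of \eqref{state} and \eqref{adjoint}, almost surely the maps $j_2(\mathsf A^h,\cdot)$ and $\nabla j_1(\mathsf A^h,\cdot)$ converge pointwise to $j_2(\mathsf A,\cdot)$ and $\nabla j_1(\mathsf A,\cdot)$. They are locally Lipschitz uniformly in $h$, so the convergence is uniform on compact subsets of $\mathbb K$. Also, $j_2+|\nabla j_1|^2\le K(1+\sup_t|\sigma W^0(t)|^2+|u|_{\mathbb K}^2)$. Hence
\begin{equation}\label{swap}
E|j_2(\mathsf A^h,u^h)-j_2(\mathsf A,u^h)|+\|\nabla j_1(\mathsf A^h,u^h)-\nabla j_1(\mathsf A,u^h)\|\to0
\end{equation}
whenever the $\mathbb K$-valued variables $u^h$ are tight and uniformly square-integrable.

\emph{Step 2: discrete signals.} Let $(\mathbb G,\mathbb G^0)$ be $(\mathbb F^N,\mathbb F^{\alpha,W^0})$ in case (a) and $(\mathbb H,\mathbb F^\alpha)$ in case (b). In case (b) we may discard $\zeta_0$. Indeed, by \eqref{frozen} the condition $\nabla J_1=0$ holds separately for almost every value of $\zeta_0$, and $J_2$ is an average over these values.

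We construct a $\mathbb G$-adapted signal $S^h$ and a $\mathbb G^0$-adapted signal $\widetilde S^h$, both constant between grid points. Let $\mathbb G^h$ and $\widetilde{\mathbb G}^h$ be generated by $(\mathsf A^h,S^h)$ and $(\mathsf A^h,\widetilde S^h)$. The signals will have the following properties:
\begin{itemize}
\item[(i)] For each $t$, $E[\,\cdot\,|\mathcal G_t^h]$ converges strongly to the identity on $L^2(\mathcal G_t)$.
\item[(ii)] $(\mathsf A^h,\widetilde S^h)$ has the same law as $(\mathsf A^h,S^h)$.
\item[(iii)] At each grid point $t$, $\widetilde{\mathcal G}^h_T$ and $\mathcal G^0_t$ are conditionally independent given $\widetilde{\mathcal G}^h_t$.
\end{itemize}

In case (a), $S^h$ is $(W^1,\dots,W^N)$ sampled on the grid. Each increment of $\widetilde S^h$ is a measurable function, with the required Gaussian law, of the Brownian bridge of $W^0$ over the same cell. These bridges are independent of each other and of $\mathsf A^h$.

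In case (b), $S^h$ reveals $\zeta_k$ at the $k$th change of the sampled chain, which does not precede $\tau_k$. Given the sampled chain, the pieces of $\alpha$ in different cells are independent. In a cell whose endpoint values differ, the first jump time has an atomless conditional law. A measurable function of this time and the two endpoint values therefore has the conditional law of a mark. The signal $\widetilde S^h$ reveals it at the end of the cell.

In both cases (ii) holds by construction, and (iii) follows from the Markov property. Property (i) holds because the variables generating $\mathcal G_t$ are almost sure limits of $\mathcal G^h_t$-measurable variables.

\emph{Step 3: transfer of a plan.} Let $u$ be admissible for $\mathbb G$ with $\nabla J_1(u)=0$. Put
\[
u^h(t)=E_W[u(t)|\mathcal G^h_t],\qquad \gamma=\nabla j_1(\mathsf A,u),\qquad \gamma^h=\nabla j_1(\mathsf A^h,u^h).
\]
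By (i) and \eqref{swap}, $\|u^h-u\|+\|\gamma^h-\gamma\|\to0$. Both $u^h$ and $\gamma^h$ are functions of $(\mathsf A^h,S^h,W)$. Substituting $\widetilde S^h$ for $S^h$ gives $\widetilde u^h$, which is admissible for $\mathbb G^0$, and $\widetilde\gamma^h$. By (ii) and \eqref{swap}, $J_2(\widetilde u^h)\to J_2(u)$.

Let $t'$ be the first grid point with $t'\ge t$. By (iii) and (ii),
\[
\begin{aligned}
\big|E_W[\widetilde\gamma^h(t)|\mathcal G^0_t]\big|_{L^2}
&\le\big|E_W[\widetilde\gamma^h(t)|\widetilde{\mathcal G}^h_{t'}]\big|_{L^2}
=\big|E_W[\gamma^h(t)|\mathcal G^h_{t'}]\big|_{L^2}\\
&\le|\gamma^h(t)-\gamma(t)|_{L^2}+\big|E_W[\gamma(t)|\mathcal G_{t'}]\big|_{L^2}.
\end{aligned}
\]
The last term tends to zero for almost every $t$, by backward martingale convergence and $\nabla J_1(u)=0$. Dominated convergence and \eqref{swap} give $\|\nabla J_1(\widetilde u^h)\|\to0$ in the game for $\mathbb G^0$. Lemma \ref{approx} now yields $V(\mathbb G^0)\le J_2(u)$.
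\end{proof}

\section{The problem for the conditional mean}\label{mean}

In this section, we eliminate the fluctuation $x-\widehat x$, whose costs are quadratic. The splitting into mean and fluctuation is classical \cite{Y13}. So is the use of a multiplier for the follower's optimality condition as a second state \cite{Y02,MM}. Put $\mathbf A=\mathrm{diag}(A,A)$, $\mathbf C=\mathrm{diag}(C,C)$, and
\[
\mathbf B=\begin{pmatrix}B_1&B_2&0\\0&0&B_1\end{pmatrix},\qquad
\mathbf D=\begin{pmatrix}D_1&D_2&0\\0&0&D_1\end{pmatrix},
\]
\[
\mathbf Q=\begin{pmatrix}Q_2&Q_1\\Q_1&0\end{pmatrix},\qquad
\mathbf G=\begin{pmatrix}G_2&G_1\\G_1&0\end{pmatrix},\qquad
\mathbf R=\begin{pmatrix}0&0&R_1\\0&R_2&0\\R_1&0&0\end{pmatrix}.
\]
For symmetric matrices $P=P(t,i)$ with $n\times n$ blocks $P^{jk}$, consider the Riccati equation
\begin{equation}\label{riccati}
\left\{\begin{aligned}
&\dot P+P\mathbf A+\mathbf A^\top P+\mathbf C^\top P\mathbf C+\mathbf Q-\Theta^\top\widetilde{\mathbf R}\Theta+\sum_j\lambda_{ij}P(t,j)=0,\qquad P(T,i)=\mathbf G(i),\\
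&\widetilde{\mathbf R}=\mathbf R+\mathbf D^\top P\mathbf D,\qquad
\Theta=-\widetilde{\mathbf R}^{-1}(\mathbf B^\top P+\mathbf D^\top P\mathbf C).
\end{aligned}\right.
\end{equation}
It is associated with the augmented system
\begin{equation}\label{augmented}
dX=(\mathbf AX+\mathbf BU)dt+(\mathbf CX+\mathbf DU+\Sigma)dW.
\end{equation}
If $U=\Theta X$, then by It\^o's formula $Y=PX$ and $Z=P(\mathbf CX+\mathbf DU)$ satisfy
\begin{equation}\label{hamilton}
\left\{\begin{aligned}
&dY=-(\mathbf A^\top Y+\mathbf C^\top Z+\mathbf QX)dt+(Z+P\Sigma)dW+dM,\qquad Y(T)=\mathbf GX(T),\\
&\mathbf RU+\mathbf B^\top Y+\mathbf D^\top Z=0,
\end{aligned}\right.
\end{equation}
where the martingale $M$ comes from the jumps of $\alpha$.

Equation \eqref{riccati} is the counterpart of the leader's first Riccati equation in \cite{LXZ}, where solvability is assumed. We need a solution with bounds that do not depend on the generator, so we include a proof.

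\begin{lemma}\label{solvable}
Let Assumption (A1) hold. Then \eqref{riccati} has an absolutely continuous solution on $[0,T]$, with $P^{11}\ge0$, $P^{22}\le0$, and $|P|+|\widetilde{\mathbf R}^{-1}|\le K$.
\end{lemma}

\begin{proof}
Call a symmetric matrix $\mathsf P$ \emph{$K_0$-regular} if there is a symmetric $S$ with $0\le S\le K_0I$ such that, whenever $(y,p)=\mathsf P(x,\psi)$,
\begin{equation}\label{regular}
|y-S\psi|^2+|p-Sx|^2\le K_0\mathcal E,\qquad\text{where }\mathcal E=\la x,y\ra-\la\psi,p\ra.
\end{equation}
The matrix $\mathbf G$ is $L$-regular, with $S=G_1$. Note that
\[
\mathcal E=\la\mathsf P^{11}x,x\ra-\la\mathsf P^{22}\psi,\psi\ra=\la x,y-S\psi\ra-\la\psi,p-Sx\ra.
\]
Hence a $K_0$-regular matrix satisfies $\mathsf P^{11}\ge0$, $\mathsf P^{22}\le0$, and $|\mathsf P|\le2K_0$.

We next bound $(\mathbf R+\mathbf D^\top\mathsf P\mathbf D)^{-1}$ in terms of $K_0$ and $L$, with the coefficients taken at any $(t,i)$. For $U=(u_1,u_2,v)$, put $(x,\psi)=\mathbf DU$ and
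\[
\mathbf m=(\mathbf R+\mathbf D^\top\mathsf P\mathbf D)U=(R_1v+D_1^\top y,\ R_2u_2+D_2^\top y,\ R_1u_1+D_1^\top p).
\]
Pairing with $(u_1,u_2,-v)$ gives $\la R_2u_2,u_2\ra+\mathcal E\le|\mathbf m||U|$. Moreover,
\[
\begin{aligned}
(R_1+D_1^\top SD_1)v&=\mathbf m_1-D_1^\top(y-S\psi),\\
(R_1+D_1^\top SD_1)u_1&=\mathbf m_3-D_1^\top(p-Sx)-D_1^\top SD_2u_2.
\end{aligned}
\]
By \eqref{regular}, $|U|^2\le K(|\mathbf m|^2+|\mathbf m||U|)$, and so $|U|\le K|\mathbf m|$.

Now suppose that \eqref{riccati} has a solution on $[t,T]$ with $\widetilde{\mathbf R}^{-1}$ bounded. We show that $P(t,i)$ is $K_0$-regular for a constant $K_0$ independent of $t$ and of the generator. Start \eqref{augmented} at time $t$ from a deterministic point, with $\alpha(t)=i$, $\Sigma=0$, and $U=\Theta X$. Write $X=(x,\psi)$, $Y=(y,p)$, and $U=(u_1,u_2,v)$. By \eqref{hamilton} and It\^o's formula,
\begin{equation}\label{energy}
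\mathcal E(t)=E\Big[\int_t^T(\la Q_2x,x\ra+\la R_2u_2,u_2\ra)dr+\la G_2x(T),x(T)\ra\Big].
\end{equation}

Consider the standard LQ problem with coefficients $(A,B_1,C,D_1)$ and weights $(Q_1,R_1,G_1)$, started at $(t,i)$ from a vector $e$. Its value is $\frac12\la Se,e\ra$ with $0\le S\le KI$. Its optimal state $x^e$ and adjoint pair $(p^e,q^e)$ are $O(|e|)$, and $p^e(t)=Se$. Apply It\^o's formula to $\la x^e,p\ra-\la x,p^e\ra$ and to $\la x^e,y\ra-\la\psi,p^e\ra$. The terms with $Q_1,R_1,G_1$ cancel, leaving
\[
\begin{aligned}
\la e,p(t)-Sx(t)\ra&=E\int_t^T\la u_2,B_2^\top p^e+D_2^\top q^e\ra dr,\\
\la e,y(t)-S\psi(t)\ra&=E\Big[\int_t^T\la x^e,Q_2x\ra dr+\la x^e(T),G_2x(T)\ra\Big].
\end{aligned}
\]
By \eqref{energy}, both right-hand sides are at most $K|e|\mathcal E(t)^{1/2}$. This proves \eqref{regular}.

On a fixed neighborhood of the $K_0$-regular matrices, the vector field of \eqref{riccati} is bounded and Lipschitz, uniformly in time. The solution can therefore be continued backward from $T$ in steps of fixed length until it reaches $0$.
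\end{proof}

Put $\widetilde A=A+\widehat A$, $\widetilde C=C+\widehat C$, and
\[
F_k(\xi)=f_k(\xi)+\tfrac12\la Q_k\xi,\xi\ra,\qquad H_k(\xi)=g_k(\xi)+\tfrac12\la G_k\xi,\xi\ra.
\]
Let $\dot\Phi=\widetilde A\Phi$ with $\Phi(0)=I$. Both $\Phi$ and $\Phi^{-1}$ are bounded and $\mathbb F^\alpha$-adapted.

An \emph{aggregate plan} for $\mathbb G$ is a square-integrable $\mathbb G$-adapted process $(w,\beta)$, where $w=(w_1,w_2)$ takes values in $R^{m_1}\times R^{m_2}$ and $\beta$ in $R^n$. We associate with it the processes
\begin{equation}\label{aggregate}
\left\{\begin{aligned}
&d\xi=(\widetilde A\xi+Bw)dt+\sigma dW^0,\qquad \xi(0)=x_0,\\
&s=\widetilde C\xi+Dw,\qquad \vartheta=P^{21}s+P^{22}\beta,\\
&\Phi(t)^\top\pi(t)=E\Big[\Phi(T)^\top\nabla H_1(\xi(T))+\int_t^T\Phi^\top(\widetilde C^\top\vartheta+\nabla F_1(\xi))dr\Big|\mathcal G_t\Big].
\end{aligned}\right.
\end{equation}
Its \emph{residual} and its \emph{cost} are
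\[
\begin{aligned}
\Gamma&=R_1w_1+B_1^\top\pi+D_1^\top\vartheta,\\
\mathcal I&=E\Big[\int_0^T\Big(F_2(\xi)+\frac12\la R_2w_2,w_2\ra+\frac12\la P^{11}s,s\ra-\frac12\la P^{22}\beta,\beta\ra\Big)dt+H_2(\xi(T))\Big].
\end{aligned}
\]

\begin{lemma}\label{lift}
Let Assumptions (A1) and (A2) hold. For every aggregate plan there is an admissible pair $u$ with $J_2(u)=\mathcal I$ and $\nabla J_1(u)=\Gamma$. In particular, if $\mathcal I+\|\Gamma\|\le K_1$, then $V(\mathbb G)\le\mathcal I+K\|\Gamma\|$, with $K$ depending also on $K_1$.
\end{lemma}

\begin{proof}
Solve \eqref{augmented} with $X(0)=0$, $\Sigma=(s,\beta)$, and $U=\Theta X$. Write $X=(\chi,\psi)$, $U=(\check u_1,\check u_2,v)$, $Y=(y,\check p)$, and $Z=(z,\check q)$. The process $\widehat X$ solves a homogeneous linear equation, so $\widehat X=0$. Thus $u=w+\check u$ has state $x=\xi+\chi$, and $\widehat x=\xi$.

By \eqref{hamilton} and \eqref{aggregate}, the pair $(p,q)=(\pi+\check p,\vartheta+\check q)$ solves \eqref{adjoint}. The last component of the algebraic equation in \eqref{hamilton} reads $R_1\check u_1+B_1^\top\check p+D_1^\top\check q=0$. Hence \eqref{gradient} gives $\nabla J_1(u)=\Gamma$.

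Finally, apply It\^o's formula to $\la\chi,y\ra-\la\psi,\check p\ra$, as in \eqref{energy}. The terms that are bilinear in $X$ and $\Sigma$ have mean zero, because $\widehat X=0$. We obtain
\[
E\Big[\int_0^T(\la Q_2\chi,\chi\ra+\la R_2\check u_2,\check u_2\ra)dt+\la G_2\chi(T),\chi(T)\ra\Big]
=E\int_0^T(\la P^{11}s,s\ra-\la P^{22}\beta,\beta\ra)dt.
\]
This gives $J_2(u)=\mathcal I$. The last assertion follows from Lemma \ref{approx}.
\end{proof}

\section{The problem for the particle system}\label{particles}

The difficult inequality is the lower bound for $V_N$, since a particle plan may correlate the particles in any way. We regard all their noises as common noise and build an aggregate plan for $\mathbb F^N$. The process $\beta$ should reproduce the follower's averaged adjoint $\bar q$. Since $P^{22}$ may be singular, we match $\bar q$ only approximately, and the mismatch is paid for by a saving in cost.

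\begin{lemma}\label{lower}
Let Assumptions (A1) and (A2) hold. For every $N$, there is an aggregate plan for $\mathbb F^N$ with $\|w\|+\|\vartheta\|+\mathcal I+\|\Gamma\|\le K$ such that, for every $K_1>0$,
\[
\mathcal I+K_1\|\Gamma\|\le V_N+KN^{-1/2},
\]
where the last constant depends also on $K_1$.
\end{lemma}

\begin{proof}
Put $\delta=N^{-1/2}$. Choose $u$ with $\nabla J_1^N(u)=0$ and $J_2^N(u)\le V_N+\delta$. By Lemma \ref{approx}, the families $u,x,p,q$ are $O(1)$. Take $w=\bar u$, define $\xi$ and $s$ by \eqref{aggregate}, and set
\[
\beta=(\delta I-P^{22})^{-1}(P^{21}s-\bar q),\qquad b=1+\|\beta\|.
\]
Since $P^{22}\le0$, we have
\begin{equation}\label{match}
\vartheta=\bar q+\delta\beta,\qquad \delta\|\beta\|\le K,\qquad\|\vartheta\|\le K.
\end{equation}

Let $X^l=(\chi^l,\psi^l)$ solve \eqref{augmented} with noise $W^l$, initial value $0$, source $\Sigma=(s,\beta)$, and control $U^l=(\check u^l,v^l)$. Here $\check u^l=u^l-w$, and $v^l$ is the third component of $\Theta X^l$. The family $\chi$ is $O(1)$, and the families $\psi$ and $v$ are $O(b)$. Average the equations over $l$. Since $\sum_l\check u^l=0$ and the $W^l$ are orthogonal,
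\begin{equation}\label{small}
\bar\chi=O(\delta),\qquad \bar\psi=O(\delta b),\qquad\bar v=O(\delta b).
\end{equation}
The processes $\xi+\chi^l$ solve \eqref{particle} with $\xi$ in place of their empirical mean $\xi+\bar\chi$. Gronwall's inequality gives
\begin{equation}\label{close}
(x^l-\xi-\chi^l)_{l\le N}=O(\delta),\qquad \bar x-\xi=O(\delta).
\end{equation}

Define
\[
\begin{aligned}
\mathcal J&=\frac1{2N}\sum_lE\Big[\int_0^T(\la Q_2\chi^l,\chi^l\ra+\la R_2\check u_2^l,\check u_2^l\ra)dt+\la G_2\chi^l(T),\chi^l(T)\ra\Big],\\
\mathcal L&=\frac1N\sum_lE\Big[\int_0^T(\la Q_1\chi^l,\psi^l\ra+\la R_1\check u_1^l,v^l\ra)dt+\la G_1\chi^l(T),\psi^l(T)\ra\Big].
\end{aligned}
\]
On the one hand, apply It\^o's formula to $\frac12\la PX^l,X^l\ra$ and complete the square. With $\Delta^l=U^l-\Theta X^l$,
\[
\mathcal J+\mathcal L=E\int_0^T\Big(\frac1{2N}\sum_l\la\widetilde{\mathbf R}\Delta^l,\Delta^l\ra+\la P\Sigma,\mathbf C\bar X+\mathbf D\bar U\ra+\frac12\la P\Sigma,\Sigma\ra\Big)dt.
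\]
Each $\Delta^l$ has the form $(u',0)$, so that
\[
\la\widetilde{\mathbf R}\Delta^l,\Delta^l\ra=\la R_2u_2',u_2'\ra+\la P^{11}Du',Du'\ra\ge0.
\]
The middle term equals $\la P^{11}s+P^{12}\beta,C\bar\chi\ra+\la\vartheta,C\bar\psi+D_1\bar v\ra$. By \eqref{match} and \eqref{small},
\begin{equation}\label{square}
\mathcal J+\mathcal L\ge\frac12E\int_0^T\la P\Sigma,\Sigma\ra dt-K\delta b.
\end{equation}

On the other hand, apply It\^o's formula to $\la p^l,\psi^l\ra$ and use $\nabla J_1^N(u)=0$:
\[
\begin{aligned}
&\frac1N\sum_lE\Big[\int_0^T(\la Q_1x^l,\psi^l\ra+\la R_1u_1^l,v^l\ra)dt+\la G_1x^l(T),\psi^l(T)\ra\Big]\\
&\quad=E\int_0^T\Big(\la\bar q,\beta\ra-\la\widehat A^\top\bar p+\widehat C^\top\bar q+\nabla f_1(\bar x),\bar\psi\ra\Big)dt-E\la\nabla g_1(\bar x(T)),\bar\psi(T)\ra.
\end{aligned}
\]
By \eqref{small} and \eqref{close}, it follows that
\begin{equation}\label{dual}
\Big|\mathcal L-E\int_0^T\la\bar q,\beta\ra dt\Big|\le K\delta b.
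\end{equation}

By \eqref{match},
\[
\tfrac12\la P\Sigma,\Sigma\ra-\la\bar q,\beta\ra=\tfrac12\la P^{11}s,s\ra-\tfrac12\la P^{22}\beta,\beta\ra+\delta|\beta|^2.
\]
Also, \eqref{small} and \eqref{close} give
\[
J_2^N(u)\ge\mathcal J+E\Big[\int_0^T\Big(F_2(\xi)+\frac12\la R_2w_2,w_2\ra\Big)dt+H_2(\xi(T))\Big]-K\delta.
\]
Combining these two relations with \eqref{square} and \eqref{dual}, we arrive at
\begin{equation}\label{saving}
\mathcal I+\delta\|\beta\|^2\le V_N+K\delta b.
\end{equation}

It remains to estimate the residual. Averaging the follower's optimality conditions gives $R_1w_1+B_1^\top\bar p+D_1^\top\bar q=0$. Moreover, $\bar p$ is given by the formula for $\pi$ in \eqref{aggregate}, with $(\bar x,\bar q)$ in place of $(\xi,\vartheta)$. Hence $\|\Gamma\|\le K\delta b$, by \eqref{match} and \eqref{close}. Since $\delta b\le K$, both $\mathcal I$ and $\|\Gamma\|$ are bounded. Finally, \eqref{saving} gives
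\[
\mathcal I+K_1\|\Gamma\|\le V_N+\delta\big(K(1+K_1)(1+\|\beta\|)-\|\beta\|^2\big),
\]
and the expression in parentheses is bounded above independently of $\|\beta\|$.
\end{proof}

\begin{theorem}\label{limit}
Let Assumptions (A1) and (A2) hold. For every $\sigma\in R^n$, including $\sigma=0$, and every $N\ge1$,
\[
|V_N-V^*|\le KN^{-1/2},
\]
where $K$ depends neither on $N$ nor on the generator.
\end{theorem}

\begin{proof}
Put $\delta=N^{-1/2}$. Lemmas \ref{imitate}(a), \ref{lift}, and \ref{lower} give $V^*\le V(\mathbb F^N)\le V_N+K\delta$.

For the converse we may assume $N\ge2$. Choose $u$ admissible for $\mathbb F^{\alpha,W^0}$ with $\nabla J_1(u)=0$ and $J_2(u)\le V^*+\delta$. The processes $(u,x,p,q)$ are non-anticipating functions of $(\alpha,W^0,W)$. For $l\ge2$, let $(u^l,\widetilde x^l,\widetilde p^l,\widetilde q^l)$ be these functions evaluated at
\[
(\alpha,W^0,W^l)\quad\text{if }\sigma\ne0,\qquad\qquad(\alpha,W^1,W^l)\quad\text{if }\sigma=0.
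\]
They are $\mathbb F^N$-adapted. Given the first two arguments, they are i.i.d., and we still denote their conditional means by $\widehat x,\widehat p,\widehat q$. For the first particle, put $u^1=0$ and $\widetilde p^1=\widetilde q^1=0$, and let $\widetilde x^1$ solve \eqref{particle} with $\widehat x$ in place of $\bar x$.

The empirical means of $\widetilde x,\widetilde p,\widetilde q$ differ from $\widehat x,\widehat p,\widehat q$ by $O(\delta)$. By Gronwall's inequality, the true particle states satisfy $(x^l-\widetilde x^l)_{l\le N}=O(\delta)$. Hence the cost $J_2^N$ of $(u^l)$ differs from $J_2(u)$ by at most $K\delta$.

The family $(\widetilde p,\widetilde q)$ solves the adjoint system of the particle game, up to errors in the drift and the terminal value whose averaged $L^2$ norm is at most $K\delta$. Here the first particle contributes a bounded squared error with weight $1/N$. The stability estimate for BSDEs and \eqref{gradient} give $\|\nabla J_1^N\|\le K\delta$. By Lemma \ref{approx}, $V_N\le V^*+K\delta$.
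\end{proof}

\begin{remark}
The proof is constructive. Let $\sigma=0$ and $\varepsilon\le1$. Every $\varepsilon$-optimal control for $V^*$ yields a control for the particle game that is $(\varepsilon+KN^{-1/2})$-optimal against the follower's exact response. The control of particle $l$ uses only $\alpha$, $W^l$, and $W^1$.
\end{remark}

As in nonconvex mean-field control \cite{DDJ}, the rate cannot be improved.

\begin{example}
Let $n=1$, $T=2$, $x_0=1$, $R_k=1$, $\widehat C=1_{[0,1)}$, $B_2=1_{[1,2]}$, and $g_2(z)=2+2\cos(z-1)$. Let all other data vanish. Then $V^*=\min_y(\frac12y^2+2+2\cos y)$, and the minimum is attained at two points $\pm y_*$ with $y_*>0$. In the particle game, put $\eta=\bar x(1)-1$. The control $u_2^l=y_*\operatorname{sgn}\eta-\eta$ on $[1,2]$ gives
\[
V_N\le V^*-y_*E|\eta|+\tfrac12E\eta^2.
\]
Here $\log\bar x(1)$ is Gaussian with mean $-1/(2N)$ and variance $1/N$. Hence $V_N\le V^*-cN^{-1/2}$ for some $c>0$ and all large $N$.
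\end{example}

\section{The problem conditioned on the Markov chain}\label{chain}

In this section, $\sigma=0$, and we compare $V^\alpha$ with $V^*$. To imitate a Brownian lottery, the leader draws its entire future at each jump of the chain and discards the unused part at the next jump. The follower then learns part of the lottery too early. We first estimate this advance knowledge.

Let the marks $\zeta_k$ be independent $N$-dimensional Brownian paths on $[0,T]$. Define $\mathbf W(0)=0$ and $d\mathbf W=d\zeta_k$ on $(\tau_k,\tau_{k+1}]$. Given $\alpha$, this is a Brownian motion. Thus $\mathbb G=\mathbb F^{\alpha,\mathbf W}\subset\mathbb H$ is a copy of $\mathbb F^N$.

\begin{lemma}\label{advance}
Let $\underline\lambda>0$, $\Xi\in L^2(\mathcal G_T;R^n)$, and $e(t)=E[\Xi|\mathcal H_t]-E[\Xi|\mathcal G_t]$. Then $E[e(t)|\mathcal G_t]=0$. For every $\mathbb F^\alpha$-adapted matrix process $\Psi$ with $|\Psi|\le1$,
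\[
\|e\|^2\le\frac{E|\Xi|^2}{\underline\lambda},\qquad
\sup_{t\le T}E\Big|\int_0^t\Psi e\,dr\Big|^2\le\frac{4E|\Xi|^2}{\underline\lambda^2}.
\]
\end{lemma}

\begin{proof}
The first claim is the tower property. By martingale representation,
\[
\Xi=E\Xi+\int_0^T\theta\,d\mathbf W+M(T),\qquad\|\theta\|^2\le E|\Xi|^2,
\]
where $M$ is an integral with respect to the compensated jumps of $\alpha$. Since $M$ is also an $\mathbb H$-martingale, it does not contribute to $e$.

The process $\theta$ is a predictable function of $(\alpha,\mathbf W)$. Let $\theta^k$ be its value along the path on which the chain makes no jump after $\tau_k$ and $\mathbf W$ continues with the increments of $\zeta_k$. Then $\theta=\theta^k$ on $(\tau_k,\tau_{k+1}]$, and the whole path of $\theta^k$ is known in $\mathbb H$ at time $\tau_k$. Given $(\alpha,\zeta_0,\dots,\zeta_{k-1})$, it is adapted to $\zeta_k$.

Work on the event $\{\tau_k\le t<\tau_{k+1}\}$, and let $\ell\ge\underline\lambda$ be the rate of leaving $\alpha(t)$. The part of $\int\theta\,d\mathbf W$ after $\tau_{k+1}$ uses new marks, so it has mean zero given $\mathcal H_t$. Also, $P(\tau_{k+1}\ge r|\mathcal H_t)=\exp(-\ell(r-t))$ for $r\ge t$. Therefore
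\begin{equation}\label{formula}
e(t)=\int_t^T\exp(-\ell(r-t))\theta^k(r)\,d\zeta_k(r).
\end{equation}
In It\^o's isometry, one of the two exponential factors is the conditional probability of $\{r\le\tau_{k+1}\}$, and on this event $\theta^k(r)=\theta(r)$. Summing over $k$ gives
\[
E|e(t)|^2\le\int_t^T\exp(-\underline\lambda(r-t))E|\theta(r)|^2dr.
\]
Integration in $t$ proves the bound on $\|e\|$.

Let $t_1<t_2$. By \eqref{formula}, $e(t_2)$ has mean zero given $\alpha$ and all marks preceding the one in use at $t_2$. So the event that the chain jumps in $(t_1,t_2]$ contributes nothing to $E\la(\Psi e)(t_1),(\Psi e)(t_2)\ra$. Its complement has probability at most $\exp(-\underline\lambda(t_2-t_1))$ given $\mathcal H_{t_1}$. Thus
\[
\big|E\la(\Psi e)(t_1),(\Psi e)(t_2)\ra\big|\le\exp(-\underline\lambda(t_2-t_1)/2)\,|e(t_1)|_{L^2}|e(t_2)|_{L^2}.
\]
Young's convolution inequality gives $E|\int_0^t\Psi e\,dr|^2\le4\|e\|^2/\underline\lambda$.
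\end{proof}

\begin{theorem}\label{gap}
Let Assumptions (A1) and (A2) hold, and let $\sigma=0$. Then
\[
0\le V^\alpha-V^*\le\frac K{1+\underline\lambda},
\]
with $K$ independent of the generator. If $f_1,g_1$ are polynomials of degree at most two in the state and $f_2,g_2$ are convex, then $V^\alpha=V^*$.
\end{theorem}

\begin{proof}
A pair that is admissible for $\mathbb F^\alpha$ keeps its state and its adjoint processes when $W^0$ is added to the filtration. Hence $V^*\le V^\alpha$.

For the upper bound we may assume $\lambda:=\underline\lambda\ge1$. Take the aggregate plan of Lemma \ref{lower} and realize it in $\mathbb G=\mathbb F^{\alpha,\mathbf W}$. If we regard it as a plan for $\mathbb H$, then $\pi$ changes by $(\Phi^\top)^{-1}e$, where $e$ is as in Lemma \ref{advance} for
\[
\Xi=\Phi(T)^\top\nabla H_1(\xi(T))+\int_0^T\Phi^\top(\widetilde C^\top\vartheta+\nabla F_1(\xi))dr,\qquad E|\Xi|^2\le K.
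\]
We cancel the resulting change in the residual by setting
\[
(\Delta w_1,\Delta w_2,\Delta v)=-\widetilde{\mathbf R}^{-1}\big(0,0,B_1^\top(\Phi^\top)^{-1}e\big),\qquad \Delta\beta=D_1\Delta v.
\]
The third block row of this linear system reads
\begin{equation}\label{cancel}
R_1\Delta w_1+B_1^\top(\Phi^\top)^{-1}e+D_1^\top(P^{21}D\Delta w+P^{22}\Delta\beta)=0.
\end{equation}

Let primes refer to the aggregate plan $(w+\Delta w,\beta+\Delta\beta)$ for $\mathbb H$. Both corrections are bounded $\mathbb F^\alpha$-adapted matrices times $e$. By Lemma \ref{advance}, they are $O(\lambda^{-1/2})$, while
\[
\xi'-\xi=\Phi\int_0^\cdot\Phi^{-1}B\Delta w\,dr=O(\lambda^{-1}).
\]
Thus $\vartheta'-\vartheta=P^{21}D\Delta w+P^{22}\Delta\beta+O(\lambda^{-1})$. This difference enters $\pi'$ only through a time integral. A second use of Lemma \ref{advance} therefore gives $\pi'=\pi+(\Phi^\top)^{-1}e+O(\lambda^{-1})$. By \eqref{cancel},
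\[
\|\Gamma'-\Gamma\|\le K/\lambda.
\]

In $\mathcal I'-\mathcal I$, the terms involving $\xi'-\xi$ are at most $K/\lambda$, and so are the terms quadratic in $(\Delta w,\Delta\beta)$. The remaining terms are linear in $e$ with square-integrable $\mathbb G$-adapted coefficients, so they have mean zero. Hence $\mathcal I'\le\mathcal I+K/\lambda$. By Lemmas \ref{imitate}(b), \ref{lift}, and \ref{lower},
\[
V^\alpha\le V(\mathbb H)\le\mathcal I'+K\|\Gamma'\|\le V_N+KN^{-1/2}+K/\lambda.
\]
Let $N\to\infty$ and use Theorem \ref{limit}.

For the last assertion, let $u$ be admissible for $\mathbb F^{\alpha,W^0}$ with $\nabla J_1(u)=0$, and let $u'$ be its average over $W^0$. The map $\nabla j_1(\mathsf A,\cdot)$ is now affine. By \eqref{frozen}, $\nabla J_1(u')=0$ in the game for $\mathbb F^\alpha$. Jensen's inequality gives $J_2(u')\le J_2(u)$.
\end{proof}

We now prove a converse to the last assertion, together with the sharpness of the rate.

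\begin{theorem}\label{rigid}
Let $g_1:R^n\to[0,\infty)$ be convex with Lipschitz gradient, and suppose that it is not a polynomial of degree at most two. Let $m_1=m_2=1$ and $R_1=R_2=1$. Let $\sigma,A,\widehat A,Q_k,G_k,f_k$ vanish, and let $C,\widehat C,D_k$ be arbitrary bounded coefficients. For each $\nu\in\{1,2\}$, there are $T,x_0,B_1,B_2$, a smooth strongly convex $g_2$ satisfying (A2), and $c>0$, all independent of the regime and the chain, such that for every Markov chain
\[
V^\alpha-\lim_{N\to\infty}V_N\ge\frac c{(1+\overline\lambda)^\nu}.
\]
For $\nu=2$, the coefficients $B_1,B_2$ are constant. For $\nu=1$, they are step functions of time and $g_2$ is quadratic.
\end{theorem}

\begin{proof}
There is a line on which $g_1$ is not a polynomial of degree at most two. If $x_0$ lies on this line and $B_1,B_2$ are parallel to it, then $\widehat x$ stays on it. The costs involve only $\widehat x$ and $u$, and $g_2$ can be extended from the line by adding the squared distance to it. So we may assume $n=1$. In this proof, $K$ and $c>0$ depend only on $g_1$ and $\nu$.

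\emph{Step 1: the outcomes of the lottery.} Since $g_1'$ is not affine, $\epsilon g_1'$ is not convex for some $\epsilon\in\{-1,1\}$. After a translation, its convexity inequality fails at the origin. For $\gamma>0$, put
\[
\phi(\gamma)=\inf_\mu\int\Big(\epsilon g_1'(z)+\frac\gamma2z^2\Big)\mu(dz),
\]
where $\mu$ ranges over centered laws with finite variance. The function $\phi$ is finite and concave, so it has a second-order expansion at almost every point. Also, $\phi(\gamma)<\epsilon g_1'(0)$ for small $\gamma$. Fix a $\gamma$ with both properties.

The number $\phi(\gamma)$ is the value at $0$ of the convex envelope of $\epsilon g_1'+\frac\gamma2z^2$. A supporting line of the envelope at $0$ touches this function at points $a<0<b$. Write
\[
g_1'(z)=c_0+\kappa z+\varrho(z),\qquad \varrho(a)=\varrho(b)=0.
\]
The function minus the supporting line is
\[
\mathsf s(z)=\epsilon\varrho(z)+\frac\gamma2(z-a)(z-b)\ge0.
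\]
We have $\kappa>0$. Otherwise the monotone function $g_1'$ would be constant on $[a,b]$, and $\mathsf s(0)$ would be negative.

For a centered law $\mu$ with variance $v$ and all small $|h|$,
\[
\int\mathsf s\,d\mu\ge\phi(\gamma+h)-\phi(\gamma)-\frac{hv}2\ge h\Big(\phi'(\gamma)-\frac v2\Big)-Kh^2.
\]
The centered law on $\{a,b\}$ has variance $-ab$, so $\phi'(\gamma)=-ab/2$. It follows that $\int\mathsf s\,d\mu\ge c\min\{1,(v+ab)^2\}$. Apply this to the centered law on $\{z,b\}$ if $z\le0$, and on $\{a,z\}$ if $z\ge0$. Let $d(z)$ be the distance from $z$ to $\{a,b\}$. Since $\mathsf s$ grows quadratically at infinity and $\varrho$ is Lipschitz, we obtain
\begin{equation}\label{well}
d(z)^2+\varrho(z)^2\le K\mathsf s(z),\qquad z\in R.
\end{equation}

\emph{Step 2: the data.} For $\nu=1$, take $t_*=1$, $B_1=1_{[0,1)}$, and $B_2=1_{[1,2]}$. For $\nu=2$, take $t_*=1/\kappa$ and $B_1=B_2=1$. In both cases, $T=2t_*$. Put
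\[
r_k(t)=\int_t^TB_k^2\,dr,\qquad m=1+\kappa r_1,\qquad \omega=\frac{r_1}m,\qquad \Lambda=\frac{m^2}{r_2},\qquad \mathsf e=1-\frac{\Lambda_*}\Lambda,
\]
where a star denotes the value at $t_*$. For $\nu=1$, $\mathsf e$ equals $1-m^{-2}$ before $t_*$ and $t-1$ after $t_*$. For $\nu=2$, it equals $(1-\kappa r_1)^2/m^2$. Hence
\begin{equation}\label{timing}
c|t-t_*|^\nu\le\mathsf e(t)\le1,\qquad(\omega-\omega_*)^2\le K\mathsf e.
\end{equation}

Let $\varphi$ be a smooth compactly supported function that equals $\frac12\epsilon\gamma\Lambda_*\omega_*z(z-a)(z-b)$ near $a$ and $b$. For $\nu=1$ we have $\omega_*=0$, and we take $\varphi=0$. Near $a$ and $b$, $\Lambda_*\omega_*z\varrho+\varphi=\epsilon\Lambda_*\omega_*z\mathsf s$. Together with \eqref{well}, this gives
\begin{equation}\label{correct}
\Big|\frac{\Lambda_*}2\big[(z+\omega_*\varrho(z))^2-z^2\big]+\varphi(z)\Big|\le K\mathsf s(z),\qquad z\in R.
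\end{equation}
For a parameter $\theta>0$, define
\[
\begin{aligned}
x_0&=r_1(0)c_0-\epsilon\theta r_2(0),\\
g_2(z)&=\frac{\theta r_1(0)\gamma}2(z-a)(z-b)-\epsilon\theta m(0)z-\frac{\Lambda_*}2z^2+\varphi(z)+c_\theta.
\end{aligned}
\]
For large $\theta$, $g_2$ is strongly convex, and we choose $c_\theta$ so that $g_2\ge0$. Put $v_*=\frac12\theta^2r_2(0)+c_\theta$.

\emph{Step 3: a lower bound for all plans.} Let $\mathbb G$ be $\mathbb F^\alpha$ or $\mathbb F^{\alpha,W^0}$, and let $u_1=\Pi[u_2]$. Put
\[
z=\widehat x(T),\qquad Z(t)=E[z|\mathcal G_t],\qquad\rho(t)=E[\varrho(z)|\mathcal G_t],\qquad\Upsilon=Z+\omega_*\rho.
\]
In stochastic integrals and quadratic variations, we treat initial values as jumps at time $0$. By \eqref{adjoint}, $q=0$, $p=c_0+\kappa Z+\rho$, and $u_1=-B_1p$. Integration by parts yields
\begin{equation}\label{budget}
\int_0^TB_2\widehat u_2\,dt=z-x_0+\int_0^TB_1^2p\,dt=\epsilon\theta r_2(0)+\mathcal Y(T),
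\end{equation}
where
\[
\mathcal Y(t)=\int_{[0,t]}(m\,dZ+r_1\,d\rho)=\int_{[0,t]}m\big(d\Upsilon+(\omega-\omega_*)d\rho\big).
\]
For every square-integrable $\mathbb G$-martingale $\mathcal N$,
\[
\|u_2\|^2\ge2E\Big[\mathcal N(T)\int_0^TB_2\widehat u_2\,dt\Big]-\|B_2\mathcal N\|^2.
\]
Take $\mathcal N(t)=\epsilon\theta+\int_{[0,t]}(r_2+\eta)^{-1}d\mathcal Y$ and let $\eta\downarrow0$. By \eqref{budget},
\[
\|u_2\|^2\ge\theta^2r_2(0)+2\epsilon\theta E[m(0)z+r_1(0)\varrho(z)]+E\int_{[0,T]}\frac{d[\mathcal Y]}{r_2}.
\]
Divide by two, add $Eg_2(z)$, and use \eqref{correct}:
\[
J_2(u)\ge v_*+(\theta r_1(0)-K)E\mathsf s(z)+\frac12E\int_{[0,T]}\frac{d[\mathcal Y]}{r_2}-\frac{\Lambda_*}2E\Upsilon(T)^2.
\]

For $0<h<1$, we have $(y+y')^2\ge(1-h)(y^2-y'^2/h)$. The choice $1-h=(1-\mathsf e)(1+\mathsf e/2)$ gives
\[
\Lambda(y+y')^2\ge\Lambda_*\Big(1+\frac{\mathsf e}2\Big)y^2-\frac{3\Lambda_*}{\mathsf e}y'^2.
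\]
Apply this to the quadratic variation of $\mathcal Y$, with $d\Upsilon$ for $y$ and $(\omega-\omega_*)d\rho$ for $y'$. By \eqref{timing} and \eqref{well}, the negative term contributes at most $KE\mathsf s(z)$. No constant so far depends on $\theta$. We fix $\theta$ so large that
\begin{equation}\label{certificate}
J_2(u)-v_*\ge\frac{\Lambda_*}4E\int_{[0,T]}\mathsf e\,d[\Upsilon]+E\mathsf s(z).
\end{equation}

\emph{Step 4: the value $V^*$.} Let $z$ be a centered $\{a,b\}$-valued function of $W^0(t_*)-W^0(t_*-\eta)$, and define $Z$ and $\mathcal Y$ as above. Then $\rho=0$, and $\mathcal Y(T)$ is known at time $t_*$. Put
\[
u_1=-B_1(c_0+\kappa Z),\qquad u_2=B_2\Big(\epsilon\theta+1_{\{t>t_*\}}\frac{\mathcal Y(T)}{r_2(t_*)}\Big).
\]
The computation in \eqref{budget} shows that $\widehat x(T)=z$, so $u_1=\Pi[u_2]$. Moreover,
\[
J_2(u)=v_*+\frac{E\mathcal Y(T)^2}{2r_2(t_*)}-\frac{\Lambda_*}2Ez^2\to v_*\qquad\text{as }\eta\downarrow0.
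\]
By \eqref{certificate} and Theorem \ref{limit}, $\lim V_N=V^*=v_*$.

\emph{Step 5: the chain cannot draw a lottery at a fixed time.} Let $\mathbb G=\mathbb F^\alpha$, let $u$ be as in Step 3, and put $\Delta=J_2(u)-v_*$. Let $a_0=\min\{-a,b\}$ and
\[
\ell=\frac1{1+\overline\lambda}\min\Big\{1,\frac{t_*}2,\frac{a_0}{4(b-a)}\Big\}.
\]
By \eqref{certificate}, \eqref{timing}, and \eqref{well},
\[
E\Upsilon(t_*-\ell)^2+E|\Upsilon(T)-\Upsilon(t_*+\ell)|^2+E\,d(\Upsilon(T))^2\le K\Delta\ell^{-\nu}.
\]
Let $z'$ be a point of $\{a,b\}$ nearest to $\Upsilon(t_*+\ell)$. Then $E|z'-\Upsilon(t_*+\ell)|^2\le K\Delta\ell^{-\nu}$, and hence
\begin{equation}\label{last}
E\big|E[z'|\mathcal F^\alpha_{t_*-\ell}]\big|^2\le K\Delta\ell^{-\nu}.
\end{equation}
If the chain does not jump in $(t_*-\ell,t_*+\ell]$, then $z'$ coincides with an $\{a,b\}$-valued variable that is $\mathcal F^\alpha_{t_*-\ell}$-measurable. A jump has conditional probability at most $2\overline\lambda\ell$. Thus
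\[
\big|E[z'|\mathcal F^\alpha_{t_*-\ell}]\big|\ge a_0-2\overline\lambda\ell(b-a)\ge a_0/2.
\]
Comparison with \eqref{last} gives $\Delta\ge c\ell^\nu$, which proves the theorem.
\end{proof}

\begin{remark}
Take $\nu=1$ and a chain that leaves every state at the same rate $\lambda$. Theorems \ref{gap} and \ref{rigid} show that $V^\alpha-\lim V_N$ is then of exact order $(1+\lambda)^{-1}$.
\end{remark}

Finally, we return to the pension fund.

\begin{example}\label{final}
In \eqref{pension}, measure the conditional mean from the level $9$. Then $x_0=-9$, $g_1'(z)=\min\{z,0\}$, and $g_2(z)=\frac12(z-12)^2$. These are the data of Theorem \ref{rigid} for
\[
\nu=1,\quad\epsilon=1,\quad\gamma=\tfrac14,\quad b=-a=2,\quad\kappa=\tfrac12,\quad c_0=-1,\quad\theta=8.
\]
Here $\mathsf s(z)=\frac18(|z|-2)^2$, $\varrho^2=2\mathsf s$, $\Lambda_*=1$, and $\omega^2\le\frac45\mathsf e$. The negative term in Step 3 is at most $\frac{12}5E\mathsf s(z)$, so \eqref{certificate} holds with $\theta=8$. For every chain, therefore,
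\[
\lim_{N\to\infty}V_N=\frac14(6^2+10^2)+\frac14(14^2+10^2)=108,
\qquad
\frac c{1+\overline\lambda}\le V^\alpha-108\le\frac K{1+\underline\lambda}.
\]
If the chain never jumps, then $z$ is deterministic. In the original units,
\[
V^\alpha=\min_z\Big\{\frac12\big(z-(9-z)^+\big)^2+\frac12(z-21)^2\Big\}=108.9,
\]
and the minimum is attained at $z=7.8$.
\end{example}

\section{Concluding remarks}\label{conclusion}

Under Assumptions (A1) and (A2), we identified the limit of the leader's value in the particle games. The conditioning in the limit must include a Brownian motion, whether or not one drives the system. Conditioning on the Markov chain alone gives the correct value for a quadratic follower and a convex leader. In general it causes an error that does not decrease with the population size, although it vanishes under fast switching.

Three questions remain open. The sharpness of both rates was shown with time-dependent coefficients; for constant coefficients, our bounds place the worst-case switching exponent only between $1$ and $2$. Our results concern values and nearly optimal controls, and we have not treated the existence of optimal controls. Finally, the lower bound for $V_N$ uses that the costs are quadratic in the individual states, and general individual costs would require a different argument.

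\begin{thebibliography}{99}

\bibitem{BL} M. Beiglb\"ock and D. Lacker, Denseness of adapted processes among causal couplings, arXiv:1805.03185.

\bibitem{BHWY} A. Bensoussan, Z. Huang, S. Wang, and S. C. P. Yam, On convergence rates of general $N$-player Stackelberg games to their mean field limits, arXiv:2510.02380.

\bibitem{DDJ} S. Daudin, F. Delarue, and J. Jackson, On the optimal rate for the convergence problem in mean field control, \emph{J. Funct. Anal.} 287 (2024).

\bibitem{Dj} M. F. Djete, Stackelberg mean field games: convergence and existence results to the problem of principal with multiple agents in competition, arXiv:2309.00640.

\bibitem{DPT} M. F. Djete, D. Possama\"i, and X. Tan, McKean--Vlasov optimal control: limit theory and equivalence between different formulations, \emph{Math. Oper. Res.} 47 (2022).

\bibitem{EPQ} N. El Karoui, S. Peng, and M. C. Quenez, Backward stochastic differential equations in finance, \emph{Math. Finance} 7 (1997).

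\bibitem{La16} D. Lacker, A general characterization of the mean field limit for stochastic differential games, \emph{Probab. Theory Related Fields} 165 (2016).

\bibitem{La17} D. Lacker, Limit theory for controlled McKean--Vlasov dynamics, \emph{SIAM J. Control Optim.} 55 (2017).

\bibitem{LXZ} S. Lv, J. Xiong, and X. Zhang, Linear quadratic leader-follower stochastic differential games for mean-field switching diffusions, \emph{Automatica} 154 (2023); arXiv:2208.00347.

\bibitem{MM} A. Marcet and R. Marimon, Recursive contracts, \emph{Econometrica} 87 (2019).

\bibitem{NYH} S. L. Nguyen, G. Yin, and T. A. Hoang, On laws of large numbers for systems with mean-field interactions and Markovian switching, \emph{Stochastic Process. Appl.} 130 (2020).

\bibitem{SKZ} C. Shen, F. K\"ubler, and Z. Zhou, Recursive contracts in non-convex environments, arXiv:2511.20303.

\bibitem{St} J. E. Stiglitz, Utilitarianism and horizontal equity: the case for random taxation, \emph{J. Public Econ.} 18 (1982).

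\bibitem{WZZ} B.-C. Wang, H. Zhang, and J.-F. Zhang, Leader-follower mean field LQG games with multiplicative noise, arXiv:2512.03535.

\bibitem{WC} M. Wang and P. Chakraborty, $N$-player stochastic differential games with regime switching and mean field convergence, arXiv:2502.18333.

\bibitem{Y02} J. Yong, A leader-follower stochastic linear quadratic differential game, \emph{SIAM J. Control Optim.} 41 (2002).

\bibitem{Y13} J. Yong, Linear-quadratic optimal control problems for mean-field stochastic differential equations, \emph{SIAM J. Control Optim.} 51 (2013).

\end{thebibliography}

\end{document}
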